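# A SHORT PROOF OF SELECTION CONSISTENCY FOR THE CONCORDANCE AND VALUE INFORMATION CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value and concordance information criteria of Shi, Song and Lu (2021) select the covariates that enter an optimal treatment regime. We give a short proof, common to both criteria, of their consistency and error bounds in the ultrahigh dimension. A single inequality compares every candidate directly with the true parameter. No convergence rates for empirical maximizers and no Talagrand-type inequalities are needed. The argument also sharpens the error bounds, removes the restriction on the size of the candidate models, and saves a factor $\log n$ in the penalty of the concordance criterion.

*Key words and phrases.* Chaining, information criteria, optimal treatment regime, U-process, variable selection.

## 1. Introduction

In personalized medicine, treatment is chosen by a rule that depends on the patient's covariates. Such a rule can be estimated by maximizing an empirical value function (Zhang et al. (2012)) or an empirical concordance function (Fan et al. (2017)). When covariates are numerous, one must also decide which of them the rule should use.

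For this purpose, Shi, Song and Lu (2021), henceforth SSL, introduced the value information criterion (VIC) and the concordance information criterion (CIC). Their main results, Theorems 3.3 and 3.4, show that both criteria recover the true model even when the number of covariates $p$ is exponential in a power of the sample size $n$. In related work, Mbakop and Tabord-Meehan (2021) bounded the regret of penalized welfare maximization. Chen and Lee (2018) bounded the size of the model selected by $\ell_0$-penalized classification, and Fan et al. (2020) studied rank estimators in increasing dimension. We know of no proof of the two theorems other than the original one.

The empirical objectives are discontinuous, the responses are unbounded, and the empirical concordance is a U-process. SSL meet these difficulties with separate probability estimates for underfitted and overfitted models. They derive uniform convergence rates for the empirical maximizers over all overfitted models (their Lemma 7.1), and then apply a concentration inequality for unbounded empirical processes near the true parameter. For CIC, they also develop a tail inequality for unbounded degenerate U-processes (their Theorem 7.1).

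This paper simplifies the argument in three ways. First, we never study an empirical maximizer. We show that, at every parameter, the stochastic error is at most half of the population loss plus a small multiple of the penalty per coefficient. This excludes underfitting and overfitting together.

Second, we work with a single moment, whose order is proportional to the size of the model. At that order, chaining is a geometric series and Markov's inequality pays for the union bound over models. The same computation handles the empirical process and the degenerate U-process. The only results we import are Bonami's inequality and the covering numbers of half-spaces and balls.

Third, the two theorems become the cases $\gamma=3$ and $\gamma=2$ of one lemma, which correspond to cube root and square root asymptotics.

The ingredients have well-known precedents. Our basic inequality (7.3) is a version of Lemma 4.1 of Kim and Pollard (1990) that is uniform over models. Peeling with a weighted union bound is standard in model selection (Massart (2007)). Chaining directly in $L_q$ appears in Dirksen (2015), and truncation of the envelope in Adamczak (2008). The decomposition and symmetrization of U-processes follow Nolan and Pollard (1987), Sherman (1993) and Clémençon, Lugosi and Vayatis (2008). Section 6.2 uses the classical Landau–Kolmogorov idea of bounding intermediate derivatives by interpolation.

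Section 2 defines the criteria and Section 3 states the theorems. Two lemmas are stated in Section 4, followed by a discussion in Section 5. Sections 6 and 7 contain all proofs.

## 2. Concordance and value information criteria

### 2.1. Setup and notation

Let $O_i=(Y_i,A_i,X_i)$, $1\le i\le n$, be independent copies of $O_0=(Y_0,A_0,X_0)$. Here $Y_0$ is the response, $A_0\in\{0,1\}$ is the treatment, and $X_0\in\mathbb R^p$, $p\ge2$, is the covariate vector. Both $p$ and the law of $O_0$ may depend on $n$. The propensity score $\pi_0(x)=\Pr(A_0=1\mid X_0=x)$ is known. With $Y_0^*(0),Y_0^*(1)$ denoting the potential outcomes, we assume:

**(A1)** $Y_0=Y_0^*(A_0)$.

**(A2)** Given $X_0$, the potential outcomes are independent of $A_0$.

**(A3)** $\pi_0$ is bounded away from 0 and 1, uniformly in $x$ and $n$.

For $\theta=(c,\beta^\top)^\top$, let $d_\theta(x)=\mathbb I(c+x^\top\beta>0)$. The optimal regime is $d_{\theta_0}$, where $\theta_0=(c_0,\beta_0^\top)^\top$. Let $\mathcal M_0$ be the support of $\beta_0$ and let $s=|\mathcal M_0|$. As in SSL, $\mathcal M_0$ and the entries of $\beta_0$ on it do not change with $n$. We take $\|\theta_0\|_2$ to be bounded away from zero, which is automatic when $s\ge1$.

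We write $\|Z\|_{L_q}=(\mathrm E|Z|^q)^{1/q}$ and $\|Z\|_{\psi_1}=\inf\{b>0:\mathrm Ee^{|Z|/b}\le2\}$. The symbol $\lesssim$ hides a factor depending only on the constants in the assumptions, and $a_n\gg b_n$ means $b_n/a_n\to0$. Probability spaces are completed, so that the suprema below are measurable.

### 2.2. The two criteria

For $o=(y,a,x)$, define
$$
w(o)=\frac{y\{a-\pi_0(x)\}}{\pi_0(x)\{1-\pi_0(x)\}},\qquad 
H_\beta(o,o')=\{w(o)-w(o')\}\,\mathbb I\{(x-x')^\top\beta>0\},
$$
and put $W_i=w(O_i)$. The empirical value and concordance functions are
$$
\widehat V(\theta)=\frac1n\sum_i\Big\{W_id_\theta(X_i)+\frac{(1-A_i)Y_i}{1-\pi_0(X_i)}\Big\},\qquad
\widehat C(\beta)=\frac1{n(n-1)}\sum_{i\ne j}H_\beta(O_i,O_j).
$$
Under (A1)–(A3), their means are the value $V(\theta)$ and the concordance $C(\beta)$. For a penalty $\kappa_n>0$, set
$$
\mathrm{VIC}(\theta)=n\widehat V(\theta)-\kappa_n\|\beta\|_0,\qquad 
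\mathrm{CIC}(\beta)=n\widehat C(\beta)-\kappa_n\|\beta\|_0 .
$$
We also need the projection $g(o,\beta)=\tfrac12\mathrm E\{H_\beta(o,O_0)+H_\beta(O_0,o)\}$.

## 3. Model selection consistency

Fix $s_n\ge s$. Call a model $\mathcal M\subseteq\{1,\dots,p\}$ *admissible* if $|\mathcal M|\le s_n$, and call a parameter admissible if $\|\beta\|_0\le s_n$. Let $\Theta_{\mathcal M}$ be the set of parameters ($\theta$ for VIC, $\beta$ for CIC) whose $\beta$ vanishes outside $\mathcal M$.

An arbitrary procedure supplies estimators $\hat\theta_\lambda=(\hat c_\lambda,\hat\beta_\lambda^\top)^\top$, indexed by a tuning parameter $\lambda$. Let $\widehat{\mathcal M}_V$ and $\widehat{\mathcal M}_C$ be the supports of $\hat\beta_\lambda$ at maximizers of VIC and CIC, respectively, among the admissible estimators.

In the following conditions, $\bar C,\bar c_1,\bar c_2,\eta_0,\varepsilon_0,\varepsilon_1$ are positive constants independent of $n$, and $\varepsilon_0<\min_{j\in\mathcal M_0}|\beta_0^j|$.

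**(A4′)** For some $\lambda_0=\lambda_0(n)$ and some sequences $R_n^{(1)},R_n^{(2)}\to0$, the following events have probability tending to 1:
$$
\mathcal E_C=\{\operatorname{supp}\hat\beta_{\lambda_0}=\mathcal M_0,\ \|\hat\beta_{\lambda_0}-\beta_0\|_2\le\bar CR_n^{(1)}\},\qquad
\mathcal E_V=\mathcal E_C\cap\{|\hat c_{\lambda_0}-c_0|\le\bar CR_n^{(2)}\}.
$$

**(A5′)**

(i) $V(\theta_0)-V(\theta)\ge\eta_0$ for $\theta=0$, and for admissible $\theta$ with $\|\theta\|_2=\|\theta_0\|_2$ and $\|\theta-\theta_0\|_2>\varepsilon_0$.

(ii) For admissible $\mathcal M\supseteq\mathcal M_0$ and $0<\varepsilon\le\varepsilon_1$,
$$
\mathrm E\sup_{\theta\in\Theta_{\mathcal M},\,\|\theta-\theta_0\|_2\le\varepsilon}|d_\theta(X_0)-d_{\theta_0}(X_0)|\le\bar C\varepsilon .
$$

(iii) For admissible $\theta$ with $\|\theta\|_2=\|\theta_0\|_2$ and $\|\theta-\theta_0\|_2\le\varepsilon_0$,
$$
\bar c_1\|\theta-\theta_0\|_2^2\le V(\theta_0)-V(\theta)\le\bar c_2\|\theta-\theta_0\|_2^2 .
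$$

**(A6′)**

(i), (ii) Conditions (A5′)(i) and (iii) hold with $(C,\beta,\beta_0)$ in place of $(V,\theta,\theta_0)$.

(iii) For admissible $\mathcal M\supseteq\mathcal M_0$, the restriction of $g(o,\cdot)$ to $\{\beta\in\Theta_{\mathcal M}:\|\beta-\beta_0\|_2\le\varepsilon_0\}$ is twice continuously differentiable.

(iv) The Hessian of this restriction satisfies, in operator norm,
$$
\|\nabla^2g(o,\beta)-\nabla^2g(o,\beta_0)\|_2\le K(o)\|\beta-\beta_0\|_2,
$$
where $K$ may depend on $\mathcal M$ and $\mathrm EK(O_0)\le\bar C$.

**THEOREM 3.1.** *Assume (A1)–(A3), (A4′), (A5′), $\|Y_0\|_{\psi_1}=O(1)$ and $\sup_x\mathrm E(Y_0^2\mid X_0=x)=O(1)$. Put $R_n=\max(R_n^{(1)},R_n^{(2)})$. If $\kappa_n=o(n)$ and*
$$
\kappa_n\gg nR_n^2+n^{1/3}\log^{2/3}p,
$$
*then $\Pr(\widehat{\mathcal M}_V=\mathcal M_0)\to1$. Moreover, for some $\bar c>0$ and all large $n$,*
$$
\Pr(\widehat{\mathcal M}_V\ne\mathcal M_0\mid\mathcal E_V)\le\exp(-\bar c\,\kappa_n^{3/2}n^{-1/2}).\tag{3.1}
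$$

**THEOREM 3.2.** *Assume (A1)–(A3), (A4′), (A6′) and $\|Y_0\|_{\psi_1}=O(1)$. If $\kappa_n=o(n)$ and*
$$
\kappa_n\gg n(R_n^{(1)})^2+\log p,
$$
*then $\Pr(\widehat{\mathcal M}_C=\mathcal M_0)\to1$. Moreover, for some $\bar c>0$ and all large $n$,*
$$
\Pr(\widehat{\mathcal M}_C\ne\mathcal M_0\mid\mathcal E_C)\le\exp(-\bar c\,\kappa_n).\tag{3.2}
$$

**REMARK 3.3.** The bounds in Theorems 3.3 and 3.4 of SSL are $\exp(-\bar c\log p)$ plus a further positive term. Our exponents are of larger order than $\log p$, so (3.1) and (3.2) imply those bounds. The penalty conditions of SSL are
$$
\kappa_n\gg nR_n^2+\sqrt{nR_n}+n^{1/3}\log^{2/3}p\quad\text{and}\quad\kappa_n\gg n(R_n^{(1)})^2+\log p\log n,
$$
and these imply ours. We do not need their assumption $s_n^2\log p\log n=o(n)$. As in their display (9.1), the conditioning event includes recovery of $\mathcal M_0$ at $\lambda_0$.

**REMARK 3.4.** SSL print the fixed-$p$ conditions (A5) and (A6), and place the high dimensional versions in a supplement that was not available to us. We could therefore not compare the wording. Our (A5′) and (A6′) are the printed conditions with constants uniform in $n$, imposed on only one admissible model at a time. This agrees with the use of (A5′) in their displays (9.5), (9.6) and (9.23). For CIC we ask only for a first moment of $K$, as in the fixed-$p$ case, and we drop their condition (A6)(v) on moments of the derivatives.

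## 4. Some technical results

### 4.1. Moment bounds for empirical processes and U-processes

We use three textbook facts.

**(F1)** If $P$ is a polynomial of degree at most $m$ in independent Rademacher variables and $q\ge2$, then $\|P\|_{L_q}\le(q-1)^{m/2}\|P\|_{L_2}$ (Bonami (1970); O'Donnell (2014), Theorem 9.21).

**(F2)** There is a universal $C_0\ge1$ with the following property. For every probability measure on $\mathbb R^{k-1}$ and $0<\epsilon<1$, the functions $z\mapsto\mathbb I(c+z^\top\beta>0)$, a class of VC dimension at most $k$, have an $\epsilon$-net in $L_2$ of size at most $(2/\epsilon)^{C_0k}$ (Dudley (1978); Vershynin (2018), Theorem 8.3.18).

**(F3)** For $0<\epsilon<1$, a Euclidean ball of radius $r$ in $\mathbb R^k$ contains an $\epsilon r$-net of size at most $(3/\epsilon)^k$ (Vershynin (2018), Corollary 4.2.13).

Let $v\ge1$. Say that a class $\mathcal F$ has *type* $(\Phi,v)$ if two conditions hold. First, $|f|\le\Phi$ for all $f\in\mathcal F$. Second, for any points $z_1,\dots,z_N$ and $0<\epsilon<1$, the vectors $(f(z_l))_{l\le N}$ can be covered by at most $(2/\epsilon)^v$ closed Euclidean balls of radius $\epsilon\{\sum_l\Phi^2(z_l)\}^{1/2}$.

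For example, multiplying the indicators in (F2) by a fixed function $\omega$ gives a class of type $(|\omega|,C_0k)$. To see this, apply (F2) with masses proportional to $\omega^2(z_l)$.

For a kernel $H$, let $\widetilde H(o,o')=H(o,o')-\mathrm EH(o,O_0)-\mathrm EH(O_0,o')+\mathrm EH(O_1,O_2)$.

**LEMMA 4.1.** *Let $q\ge4v$. The following bounds hold with universal constants.*

*(i) If $\mathcal F$ has type $(\Phi,v)$ and also $|f|\le F$ for all $f\in\mathcal F$, then for every $\mu>0$,*
$$
\Big\|\sup_{f\in\mathcal F}\Big|\sum_i\{f(O_i)-\mathrm Ef(O_0)\}\Big|\Big\|_{L_q}\lesssim\sigma\sqrt{nq}+\frac q\mu,
\qquad\sigma^2=\mathrm E\{\Phi^2(O_0)e^{\mu F(O_0)}\}.
$$

*(ii) If a class $\mathcal H$ of kernels has type $(\Phi,v)$ with $\Phi(o,o')\le F(o)+F(o')$ and $F\ge0$, then*
$$
\Big\|\sup_{H\in\mathcal H}\Big|\sum_{i\ne j}\widetilde H(O_i,O_j)\Big|\Big\|_{L_q}\lesssim nq\,\|F(O_0)\|_{\psi_1}.
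$$

### 4.2. From one moment to model selection

Let $(\widehat L,L,\widehat{\mathcal M},\mathcal E)$ denote either $(\widehat V,V,\widehat{\mathcal M}_V,\mathcal E_V)$ or $(\widehat C,C,\widehat{\mathcal M}_C,\mathcal E_C)$. In the second case, read $\theta,\theta_0,R_n$ as $\beta,\beta_0,R_n^{(1)}$.

Neither $L$ nor $\widehat L$ changes when $\theta\neq0$ is replaced by $\bar\theta=\|\theta_0\|_2\,\theta/\|\theta\|_2$. Define
$$
\rho(\theta)=\min(\|\bar\theta-\theta_0\|_2,\varepsilon_0),\qquad\rho(0)=\varepsilon_0 .
$$
The choice of $\varepsilon_0$ ensures that
$$
\rho(\theta)<\varepsilon_0\quad\Longrightarrow\quad\operatorname{supp}\beta\supseteq\mathcal M_0.\tag{4.1}
$$
With the convention that an empty supremum is zero, put
$$
G(\theta)=n\{\widehat L(\theta)-L(\theta)-\widehat L(\theta_0)+L(\theta_0)\},\qquad
Z_{\mathcal M}(r)=\sup_{\theta\in\Theta_{\mathcal M},\,\rho(\theta)\le r}|G(\theta)| .
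$$

**LEMMA 4.2.** *Assume (A4′), and that $L$ satisfies (A5′)(i) and (iii). Let $\gamma\in\{2,3\}$. Suppose there are constants $h_0,t_0,C_1>0$ such that*
$$
\|Z_{\mathcal M}(r)\|_{L_q}\le C_1n\sqrt k\,hr,\qquad\text{where }k=|\mathcal M|+1,\quad q=knh^\gamma,\tag{4.2}
$$
*whenever $\mathcal M$ is admissible, $0<h\le h_0$, $nh^\gamma\ge t_0$ and $r\ge\sqrt k\,h$. If*
$$
n\gg\kappa_n\gg nR_n^2\quad\text{and}\quad t_n:=n(\kappa_n/n)^{\gamma/2}\gg\log p,
$$
*then $\Pr(\widehat{\mathcal M}\ne\mathcal M_0\mid\mathcal E)\le e^{-\bar ct_n}$ for some $\bar c>0$ and all large $n$. In particular, $\Pr(\widehat{\mathcal M}=\mathcal M_0)\to1$.*

## 5. Discussion

### 5.1. Size of the candidate models

A restriction on $s_n$ arises if one asks $\widehat L-L$ to be small on all admissible models. Selection requires less. The stochastic error may be large on a large model, provided that the part not absorbed by the population loss grows only linearly in the model size, as the penalty does. In our proof, $s_n$ merely specifies where the population conditions must hold.

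### 5.2. Comparison of the criteria

At distance $r$ from the true parameter, the variance term $\sigma^2$ is of order $r$ for the value and of order $r^2$ for the projected concordance. This accounts for the two values of $\gamma$, and hence for the different penalties and error bounds. We have not treated estimated propensity scores or multiple stages.

## 6. Proofs of Theorems 3.1 and 3.2

By Lemma 4.2, it suffices to verify (4.2) with $\gamma=3$ for VIC and with $\gamma=2$ for CIC. Fix $\mathcal M,k,h,q,r$ as there, with $t_0=12C_0$. Then $q\ge4v$ for every class used below. No implied constant depends on these five quantities. By (A3), $|W_0|\lesssim|Y_0|$, so $\|W_0\|_{\psi_1}=O(1)$.

### 6.1. The value criterion

Here $G(\theta)$ is the centered sum of $f_\theta(O_i)$, where $f_\theta=w\,(d_\theta-d_{\theta_0})$. Let $\theta$ range over $\{\theta\in\Theta_{\mathcal M}:\rho(\theta)\le r\}$. Let $D$ be the set of $x$ for which $d_\theta(x)\ne d_{\theta_0}(x)$ for some such $\theta$.

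We have $\Pr(X_0\in D)\lesssim r$. For $r<\min(\varepsilon_0,\varepsilon_1)$, this follows from (4.1) and (A5′)(ii) applied to $\bar\theta$. For larger $r$ it is trivial.

Now $f_\theta=w\mathbb I_Dd_\theta-w\mathbb I_Dd_{\theta_0}$, and the second term does not depend on $\theta$. Hence the class has type $(|w|\mathbb I_D,C_0k)$. Apply Lemma 4.1(i) with $F=|w|$ and $\mu=h$. Take $h_0$ small enough that $\mathrm E|W_0|^3e^{h_0|W_0|}=O(1)$. The inequality $e^x\le1+xe^x$ and the bound on $\mathrm E(Y_0^2\mid X_0)$ give
$$
\sigma^2\le\mathrm E\{W_0^2\mathbb I_D(X_0)\}+h\,\mathrm E\{|W_0|^3e^{h|W_0|}\}\lesssim r+h\le2r .
$$
Since $q=knh^3$ and $h\le\sqrt k\,h\le r$, we obtain
$$
\|Z_{\mathcal M}(r)\|_{L_q}\lesssim\sqrt{nqr}+q/h=n\sqrt k\,h\,(\sqrt{hr}+\sqrt k\,h)\le2n\sqrt k\,hr .
$$
This proves Theorem 3.1. $\square$

### 6.2. The concordance criterion

Now $q=knh^2$. The required bound is $\|Z_{\mathcal M}(r)\|_{L_q}\lesssim r\sqrt{nq}$, and $r\ge\sqrt k\,h$ gives $q\le r\sqrt{nq}$. Put $f_\beta=g(\cdot,\beta)-g(\cdot,\beta_0)$. Expanding the definition of $\widetilde H$ gives Hoeffding's decomposition
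$$
G(\beta)=2\sum_i\{f_\beta(O_i)-\mathrm Ef_\beta(O_0)\}+\frac1{n-1}\sum_{i\ne j}(\widetilde H_\beta-\widetilde H_{\beta_0})(O_i,O_j).
$$
Both $\{H_\beta:\beta\in\Theta_{\mathcal M}\}$ and $\{H_{\beta_0}\}$ have type $(|w(o)-w(o')|,C_0k)$. By Lemma 4.1(ii), the supremum of the second term has $L_q$ norm $\lesssim q$.

It remains to bound the first term. Let $F=1+2|w|+2\mathrm E|W_0|$. Then $|g|\le F/2$, $|f_\beta|\le F$ and $\|F(O_0)\|_{\psi_1}=O(1)$.

*Case 1: $r\ge\varepsilon_0$.* For $\omega=w$ and $\omega=1$, let $N_\omega$ be the supremum, over $c\in\mathbb R$ and $\beta\in\Theta_{\mathcal M}$, of the absolute centered sum of $\omega(O_i)\mathbb I(c+X_i^\top\beta>0)$. For fixed $o'$, each of $H_\beta(\cdot,o')$ and $-H_\beta(o',\cdot)$ equals $w(\cdot)-w(o')$ times such an indicator. Averaging over $o'$ yields
$$
\sup_{\beta\in\Theta_{\mathcal M}}\Big|\sum_i\{g(O_i,\beta)-C(\beta)\}\Big|\le N_w+N_1\,\mathrm E|W_0| .
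$$
Apply Lemma 4.1(i), with $\mu$ a small constant, to $N_w$, to $N_1$ and to the single function $g(\cdot,\beta_0)$. Each bound is $\lesssim\sqrt{nq}+q\lesssim r\sqrt{nq}$.

*Case 2: $r<\varepsilon_0$.* By (4.1) and scale invariance, we may assume $\mathcal M\supseteq\mathcal M_0$ and let $\beta=\beta_0+u$, where $u\in\Theta_{\mathcal M}$ and $\|u\|_2\le r$. Fix $o$, and put
$$
\phi(u)=f_{\beta_0+u}(o),\qquad\ell=\max\{1/\varepsilon_0,K(o)^{1/3}\}.
$$
Note that $\phi(0)=0$ and $|\phi|\le F$. By (A6′)(iii) and (iv), the second order Taylor remainder of $\phi$ is at most $1/6$ on the sphere $\|u\|_2=1/\ell$. Evaluating at $u$ and $-u$ on that sphere gives
$$
|\nabla\phi(0)^\top u|+\tfrac12|u^\top\nabla^2\phi(0)u|\le F+\tfrac16\le2F .
$$
Thus $\|\nabla\phi(0)\|_2\le2F\ell$ and $\|\nabla^2\phi(0)\|_2\le4F\ell^2$. Put $y=\ell r$. For $\|u\|_2\le r$, another use of (A6′)(iv) gives
$$
r\|\nabla\phi(u)\|_2\le2Fy+4Fy^2+y^3/2\le7F\max(y,y^3).
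$$
Let $0<\epsilon\le1$, and let $u,u'$ in the ball of radius $r$ satisfy $\|u-u'\|_2\le\epsilon^3r$. Then
$$
|\phi(u)-\phi(u')|\le\min\big[2F,\ 7F\max\{\epsilon y,(\epsilon y)^3\}\big]\le7F\epsilon y ,
$$
as one sees by considering $\epsilon y\le1$ and $\epsilon y>1$ separately.

Taking $u'=0$ and $\epsilon=1$ shows that $\Phi=7F\ell r$ is an envelope. By (F3), the ball has an $\epsilon^3r$-net of size at most $(2/\epsilon)^{3k}$, so the class has type $(\Phi,3k)$. For a small constant $\mu$, Hölder's inequality and $\mathrm E\ell^3\le\varepsilon_0^{-3}+\bar C$ give
$$
\sigma^2\le49r^2(\mathrm E\ell^3)^{2/3}(\mathrm EF^6e^{3\mu F})^{1/3}\lesssim r^2 .
$$
Lemma 4.1(i) now yields a bound $\lesssim r\sqrt{nq}+q\le2r\sqrt{nq}$. This proves Theorem 3.2. $\square$

## 7. Proofs of the technical results

### 7.1. Proof of Lemma 4.1

Let $\zeta_1,\dots,\zeta_n$ be Rademacher variables and let $O_1',\dots,O_n'$ be a second sample, all independent of each other and of the data.

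*Chaining.* For $I\subseteq\{1,\dots,n\}$, let $\xi$ be either $(\zeta_i)_{i\in I}$, with $m=1$, or $(\zeta_i\zeta_j)_{i,j\in I,\,i\ne j}$, with $m=2$. Let $\mathcal U$ be a set of vectors of length at most $R$ that is covered by $(2/\epsilon)^v$ balls of radius $\epsilon R$ for each $0<\epsilon<1$. We claim that
$$
\Big\|\sup_{u\in\mathcal U}|\xi^\top u|\Big\|_{L_q}\lesssim q^{m/2}R.\tag{7.1}
$$
Let $u_0=0$. For $l\ge1$, let $u_l$ be a center nearest to $u$ in the cover of radius $2^{-l}R$. Then $u=\sum_{l\ge1}(u_l-u_{l-1})$. The $l$th difference has length at most $3\cdot2^{-l}R$ and takes at most $2^{(2l+1)v}$ values.

By (F1), $\|\xi^\top z\|_{L_q}\le\sqrt2\,q^{m/2}\|z\|_2$ for every vector $z$. Also, the $L_q$ norm of a maximum of $N$ variables is at most $N^{1/q}$ times their largest $L_q$ norm. Since $q\ge4v$, the left side of (7.1) is at most
$$
3\sqrt2\,q^{m/2}R\sum_{l\ge1}2^{(2l+1)/4-l},
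$$
and the series converges.

*Truncation.* Let $(\Phi_i,F_i)$ be i.i.d. nonnegative pairs with $\sigma^2=\mathrm E\Phi_1^2e^{\mu F_1}\in(0,\infty)$. (The lemma is trivial when the relevant $\sigma$ is zero or infinite.) Set
$$
b=\sigma\sqrt{n/q},\qquad I=\{i:\Phi_i\le b\},\qquad S^2=\sum_{i\in I}\Phi_i^2,\qquad T=\sum_{i\notin I}F_i .
$$
We have $e^x\le1+2x$ on $[0,1]$, and $e^{\mu F_i\mathbb I(\Phi_i>b)}\le1+e^{\mu F_i}\Phi_i^2/b^2$. By independence,
$$
\mathrm Ee^{S^2/b^2}\le(1+2q/n)^n\le e^{2q},\qquad\mathrm Ee^{\mu T}\le(1+q/n)^n\le e^q .
$$
Since $x^q\le(q/e)^qe^x$ for $x\ge0$, it follows that
$$
\|S\|_{L_q}\le\|S^2\|_{L_q}^{1/2}\le\sigma\sqrt{en},\qquad\|T\|_{L_q}\le q/\mu.\tag{7.2}
$$

*Part (i).* By Jensen's inequality, replacing $\mathrm Ef(O_0)$ by $f(O_i')$ can only increase the norm. Exchanging $O_i$ and $O_i'$ whenever $\zeta_i=-1$ then bounds it by $2\|\sup_f|\sum_i\zeta_if(O_i)|\|_{L_q}$.

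Truncate with $\Phi_i=\Phi(O_i)$ and $F_i=F(O_i)$, and condition on the data. The indices outside $I$ contribute at most $T$. By (7.1), those in $I$ contribute $\lesssim\sqrt q\,S$ in conditional $L_q$ norm. Taking the $L_q$ norm over the data and using (7.2) proves (i).

*Part (ii).* By scaling, assume $\|F(O_0)\|_{\psi_1}=1$. For $i\ne j$, $\widetilde H(O_i,O_j)$ is the conditional mean, given the data, of
$$
H_{ij}^\circ=H(O_i,O_j)-H(O_i,O_j')-H(O_i',O_j)+H(O_i',O_j').
$$
The same exchanges preserve the joint law of the two samples and multiply $H^\circ_{ij}$ by $\zeta_i\zeta_j$. By Jensen's inequality, it therefore suffices to bound $\|\sup_H|\sum_{i\ne j}\zeta_i\zeta_jH_{ij}^\circ|\|_{L_q}$. We treat the four terms of $H^\circ_{ij}$ separately.

Truncate with $\Phi_i=F_i=F(O_i)+F(O_i')$ and $\mu=1/2$, so that $\sigma^2\le8\mathrm Ee^{F_1}\le32$. Condition on both samples. Each of the four terms has envelope at most $F_i+F_j$.

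If $i$ or $j$ lies outside $I$, then $F_i+F_j\le2F_i\mathbb I(i\notin I)+2F_j\mathbb I(j\notin I)$. These pairs contribute at most $4nT$. For the other pairs, $\sum_{i,j\in I}(F_i+F_j)^2\le4nS^2$, so by (7.1) they contribute $\lesssim q\sqrt n\,S$ in conditional $L_q$ norm. By (7.2), the total is
$$
\lesssim q\sqrt n\,\|S\|_{L_q}+n\|T\|_{L_q}\lesssim nq.\qquad\square
$$

### 7.2. Proof of Lemma 4.2

Let $a=\min(\bar c_1,\eta_0/\varepsilon_0^2)$. By (A5′)(i) and (iii), $L(\theta_0)-L(\theta)\ge a\rho(\theta)^2$ for every admissible $\theta$. Put $B=1+8eC_1/a$, and define $h>0$ and $t$ by
$$
\frac a2B^2nh^2=\frac{\kappa_n}{4(s+2)},\qquad t=nh^\gamma .
$$
Then $h\to0$, and $t$ is a constant multiple of $t_n\gg\log p$. Hence (4.2) applies for large $n$, with $q=kt$.

For an admissible $\mathcal M$ and $j\ge1$, let $r_j=2^jB\sqrt k\,h$. Markov's inequality gives
$$
\Pr\Big\{Z_{\mathcal M}(r_j)>\frac a8nr_j^2\Big\}\le\Big(\frac{8C_1}{aB2^j}\Big)^{kt}\le2^{-j}e^{-kt}.
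$$
There are at most $p^{k-1}$ models of size $k-1$. For large $n$, the union of all these events therefore has probability at most $\sum_{k\ge1}p^{k-1}e^{-kt}\le2e^{-t}$. We work on its complement.

Given an admissible $\theta$, take $\mathcal M=\operatorname{supp}\beta$ and the least $j\ge1$ with $\rho(\theta)\le r_j$. Then $r_j^2\le4\rho(\theta)^2+4B^2kh^2$, so
$$
|G(\theta)|\le\frac a2n\rho(\theta)^2+\frac{\|\beta\|_0+1}{4(s+2)}\,\kappa_n\qquad\text{for every admissible }\theta.\tag{7.3}
$$
Let $J(\theta)$ be the criterion at $\theta$ minus $n\widehat L(\theta_0)$, and write $m=\|\beta\|_0$. By (7.3),
$$
J(\theta)=G(\theta)-n\{L(\theta_0)-L(\theta)\}-m\kappa_n\le-\frac a2n\rho(\theta)^2-\Big\{m-\frac{m+1}{4(s+2)}\Big\}\kappa_n .
$$

Suppose $\operatorname{supp}\beta\ne\mathcal M_0$. If $m\ge s+1$, the last expression in braces is at least $s+3/4$. If $m\le s$, then $\rho(\theta)=\varepsilon_0$ by (4.1), and $J(\theta)\le-an\varepsilon_0^2/2+\kappa_n$. Since $\kappa_n=o(n)$, in both cases, for large $n$,
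$$
J(\theta)\le-(s+3/4)\kappa_n.\tag{7.4}
$$

On the other hand, $\|\bar\theta-\theta_0\|_2\le2\|\theta-\theta_0\|_2$ for every $\theta\neq0$. So on $\mathcal E$ we have $\rho(\hat\theta_{\lambda_0})=O(R_n)$, and (A5′)(iii) gives $L(\theta_0)-L(\hat\theta_{\lambda_0})=O(R_n^2)$. By (7.3) and $\kappa_n\gg nR_n^2$, for large $n$,
$$
J(\hat\theta_{\lambda_0})\ge-O(nR_n^2)-(s+1/4)\kappa_n\ge-(s+1/2)\kappa_n .
$$
Comparison with (7.4) shows that every maximizer has support $\mathcal M_0$. Hence
$$
\Pr(\{\widehat{\mathcal M}\ne\mathcal M_0\}\cap\mathcal E)\le2e^{-t}.
$$
Since $\Pr(\mathcal E)\to1$ and $t\to\infty$, both conclusions follow. $\square$
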